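# The Exact Risk of Variance-Aware Private Gaussian Mean Estimation at High Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PLAN estimator of Aumüller, Lebeda, Nelson and Pagh adds Gaussian noise shaped by the coordinate variances and by the $\ell_p$ norm in which error is measured. We determine how much any other $\rho$-zCDP estimator can gain on Gaussian data with known covariance, as $\rho\to0$. We assume that the mean ranges over a ball of at least polynomially large radius $M$, and that $n\gg\log M\cdot\max\{\sqrt{d/\rho},1/\rho\}$. In every norm, the minimax risk is then within a factor $1\pm o(1)$ of the risk of the empirical mean plus the best independent noise whose standardized Fisher information is at most $n\rho/2$.

For independent coordinates we compare this limit with an idealized PLAN that pays only for its noise. Its $\ell_2$ error is optimal, including the constant. When privacy noise dominates, its $\ell_p$ error can be reduced by exactly an explicit factor, which is about $1.008$ for $p=1$ and grows like $\sqrt p$. For large samples and large effective dimension, the optimal scaling exponent is $1-p/4$ instead of PLAN's $2/(p+2)$. In that regime, PLAN's excess over the non-private risk can be too large by a factor $d^{|p-2|/(p+2)-o(1)}$.

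## 1 Introduction

A private mean estimator must decide how to divide its privacy budget among directions. For data with coordinate standard deviations $\sigma\in\mathbf R^d$, Aumüller, Lebeda, Nelson and Pagh [1] target $\ell_p$ error by adding Gaussian noise of scale proportional to $\sigma_i^{2/(p+2)}$ to coordinate $i$. They show that this rule minimizes the $p$th moment of the noise among rescaled Gaussian mechanisms. They leave open whether a different kind of estimator does better, and conjecture that at most logarithmic factors can be gained.

**Motivating example.** Take Gaussian data and $p=4$. Add Gaussian noise of variance $m_i$ to coordinate $i$ of the empirical mean. Clipping at the typical norm leads to the constraint $\sum_i\sigma_i^2/m_i\le n^2\rho/2$, and the risk is
$$3\sum_i(\sigma_i^2/n+m_i)^2 .$$
PLAN minimizes $\sum_i m_i^2$. For large $n$, however, the main cost of privacy is the cross term $\frac6n\sum_i\sigma_i^2m_i$, which is smallest when all $m_i$ are equal. So the best allocation depends on $n$. There is also no evident reason for the best noise to be Gaussian, or for the best estimator to add noise at all.

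We settle these questions together for Gaussian data with known covariance, in the regime (1) below.

- We prove a lower bound, sharp in its leading constant, against all private estimators (Section 3).
- We match it by making smooth, symmetric, log-concave noise private at the cost predicted by its Fisher information (Sections 4 and 5).
- We compute what can be gained over PLAN's noise in $\ell_p$ error (Section 6).

*Scope.* The inputs $x^{(1)},\dots,x^{(n)}$ are independent samples from $\mathcal N(\mu,\Sigma)$, where $\Sigma\succ0$ is known. Privacy must hold for all datasets. Given a norm $\|\cdot\|$ and $p\ge1$, the minimax risk is
$$R^*=\inf_{\tilde\mu\ \rho\text{-zCDP}}\ \ \sup_{\|\Sigma^{-1/2}\mu\|_2\le M}\mathbf E\|\tilde\mu-\mu\|^p .$$
We place no restriction on running time, and we do not claim that our estimator is efficient. We work in the regime
$$\rho\le 1/K,\qquad M\ge (nd/\rho)^3,\qquad n\ge K\log M\cdot\max\{\sqrt{d/\rho},\,1/\rho\},\tag{1}$$
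where $K$ is a large constant. Up to logarithms, the last condition is the sample size assumed in [1].

*Our results.* Let $G\sim\mathcal N(0,I)$. For a random vector $Y$ with density $f$, let $J(Y)=\int\|\nabla f\|_2^2/f$ be its Fisher information. Define
$$F(y)=\mathbf E\|\Sigma^{1/2}(y+G)\|^p,\qquad \Phi(B)=\inf\{\mathbf EF(Y):J(Y)\le B\}.$$
The empirical mean $\bar x$ has risk $R_0=n^{-p/2}F(0)$. Put
$$R_J=n^{-p/2}\,\Phi(n\rho/2).$$
This is the least risk of $\bar x+\Sigma^{1/2}Y/\sqrt n$ over independent noise with $J(Y)\le n\rho/2$.

**Theorem 1.1.** *For every $p\ge1$ and $\eta\in(0,1)$ there is a $K$ such that, for every dimension, norm and covariance, (1) implies*
$$(1-\eta)R_J\le R^*\le(1+\eta)R_J .$$

When sampling error dominates, this says only that $R^*\approx R_0$. In the setting of PLAN, the same formula also gives the excess risk.

**Theorem 1.2.** *Let the norm be $\ell_p$ and let $\Sigma=\operatorname{diag}(\sigma^2)$. For every $\eta\in(0,1)$ there is a $K=K(p,\eta)$ such that (1) implies*
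$$R^*-R_0\ge(1-\eta)(R_J-R_0).$$
*If also $\|\sigma\|_p^p/\|\sigma\|_\infty^p\ge K\log M$, then $R^*-R_0\le(1+\eta)(R_J-R_0)$.*

We compare with an idealized PLAN. It knows $\sigma$, spends its whole budget on noise, uses the root mean square of the scaled norms as its clipping radius, and has no clipping error. Formally, let $q=2p/(p+2)$. Let $R_{\rm plan}$ be the risk of $\bar x$ plus independent Gaussian noise with coordinate variances
$$\frac{2\|\sigma\|_q^q}{n^2\rho}\,\sigma_i^{4/(p+2)} .$$
Let $\gamma_p$ be the $L^p$ norm of a standard normal variable. Let $\kappa_p$ be the least $L^p$ norm of a real random variable with Fisher information at most $1$.

**Corollary 1.3.** *Fix $p\ge1$, with the $\ell_p$ norm and $\Sigma=\operatorname{diag}(\sigma^2)$. Consider a sequence of instances satisfying (1) with $K\to\infty$.*

*(a) If $p=2$, then $R^*\sim R_{\rm plan}=\|\sigma\|_2^2/n+2\|\sigma\|_1^2/(n^2\rho)$.*

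*(b) In all cases $(R_{\rm plan}/R^*)^{1/p}\le1+\gamma_p/\kappa_p+o(1)$. If $\|\sigma\|_q/(n\sqrt\rho)\gg\|\sigma\|_p/\sqrt n$, then*
$$(R^*)^{1/p}\sim\kappa_p\frac{\sqrt2\,\|\sigma\|_q}{n\sqrt\rho},\qquad (R_{\rm plan}/R^*)^{1/p}\to\gamma_p/\kappa_p .$$
*The ratio $\gamma_p/\kappa_p$ equals $1$ only for $p=2$. It is $1.0079\ldots$ for $p=1$, and $\Theta(\sqrt p)$ in general.*

*(c) If $\|\sigma\|_p^p/\|\sigma\|_\infty^p\gg\log M$ and $n\rho\gg d\,(\max_i\sigma_i/\min_i\sigma_i)^p$, then*
$$R^*-R_0\sim\frac{p\,\gamma_p^p\,\|\sigma\|_{p/2}^p}{\rho\,n^{p/2+1}} .$$
*This is asymptotically the excess risk of Gaussian noise with scales proportional to $\sigma_i^{1-p/4}$. For $p\ne2$, there are such sequences with*
$$\frac{R_{\rm plan}-R_0}{R^*-R_0}=d^{|p-2|/(p+2)-o(1)},$$
*and no larger exponent is possible in this regime.*

Part (b) gives the conjecture of [1] for the $p$th-moment risk in regime (1), with no logarithmic loss. Part (c) shows that its analogue for the excess risk fails for every $p\neq2$. For $p>4$, the optimal rule in (c) adds *less* noise to coordinates of larger variance.

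## 2 Preliminaries

Throughout, $B=n\rho/2$, and $g$ is a standard Gaussian vector independent of everything else. The letters $c,C$ denote positive absolute constants, and $c_p,C_p$ may depend on $p$. The standard facts (A1)–(A4) are stated in Appendix A.

### 2.1 Differential privacy

Two datasets are neighbors if one is obtained from the other by replacing a record. A mechanism $\mathcal M$ is $\rho$-zCDP [2] if $D_\alpha(\mathcal M(x)\|\mathcal M(x'))\le\rho\alpha$ for all neighbors $x,x'$ and all $\alpha>1$, where $D_\alpha$ is Rényi divergence.

The parameters add under adaptive composition. Adding $\mathcal N(0,s^2I)$ to a query of $\ell_2$ sensitivity $\Delta$ is $\Delta^2/(2s^2)$-zCDP. We also use that $e^{(\alpha-1)D_\alpha}$ is jointly convex in its two arguments.

### 2.2 The error measure

The function $F$ is convex and even, so $F\ge F(0)$. The quantity $\mathbf E\|\Sigma^{1/2}(sy+tG)\|^p$ is convex and even in each of $s$ and $t$. For $s,t\ge0$ it is therefore at most $\max(s,t)^pF(y)$. Since $J(sY)=J(Y)/s^2$, we get
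$$\mathbf EF(Y+bg)\le(1+b^2)^{p/2}\,\mathbf EF(Y),\qquad \Phi(B'/t)\le t^{p/2}\Phi(B')\quad(t\ge1,\ B'>0).\tag{2}$$

Let $a=\max_{\|v\|_2=1}\|\Sigma^{1/2}v\|$. By duality, there is a unit vector $u$ with $\|\Sigma^{1/2}G\|\ge a|\langle u,G\rangle|$. Hence $a^p\le2^pF(0)$.

Every admissible mean has $\|\mu\|\le aM$. Replacing an output of norm greater than $2aM$ by $0$ therefore reduces its error. We call this step *resetting*.

### 2.3 Optimal noise

**Lemma 2.1.** *For every $B'>0$, the infimum defining $\Phi(B')$ is unchanged if $Y$ is required to have an even log-concave density.*

*Proof.* For $\lambda>0$, let $Y_\lambda$ minimize $\lambda J(Y)+\mathbf EF(Y)$. By (A3), its density is even and log-concave, and $J(Y_\lambda)$ is continuous in $\lambda$. Comparison with wide Gaussians shows that $J(Y_\lambda)\to0$ as $\lambda\to\infty$.

If $J(Y_\lambda)=B'$ for some $\lambda$, then $Y_\lambda$ attains $\Phi(B')$. Otherwise every $Y_\lambda$ is feasible. In that case, comparison with narrow Gaussians gives $\mathbf EF(Y_\lambda)\to F(0)\le\Phi(B')$ as $\lambda\to0$. ∎

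## 3 Lower bound

We show that the error of any private estimator behaves like sampling error plus independent noise. After slight smoothing, that noise has Fisher information at most about $B$.

**Theorem 3.1.** *Let $n\ge2$, $\rho\le1$ and $M\ge(nd/\rho)^3$. For every $\rho$-zCDP estimator with worst-case risk $R$, there is a random vector $Z$ such that*
$$n^{p/2}R\ge(1-C_p\rho/n)\,\mathbf EF(Z),\qquad J\big(Z+2\rho^{1/3}B^{-1/2}g\big)\le(1+C\rho^{1/3})B .$$

### Proof outline

The proof has four parts.

1. A Gaussian prior separates the error into sampling error and an independent term $Z$.
2. We view the output as a private channel from a single record. Comparing that record with its reflection bounds the odd part of the channel's density, and this gives the sharp constant.
3. Integration by parts bounds the Fisher information of the smoothed $Z$ in terms of the smoothed channel density.
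4. Smoothing suppresses everything except the linear part of that density, which is odd.

### 3.1 Part 1: Separating the sampling error

By resetting, assume $\|\tilde\mu\|\le2aM$. Write $y_j=\Sigma^{-1/2}x^{(j)}$, $\nu=\Sigma^{-1/2}\mu$ and $\tilde\nu=\Sigma^{-1/2}\tilde\mu$. Draw $\nu\sim\mathcal N(0,I/\tau)$, where $\tau=\rho^2/d$, and let $N=n+\tau$.

The posterior of $\nu$ is $\mathcal N(m,I/N)$, where $m=\sum_jy_j/N$. Define
$$Z=\sqrt N(\tilde\nu-m).$$
The vector $\sqrt N(m-\nu)$ is standard Gaussian and independent of $Z$. So the Bayes risk is exactly $N^{-p/2}\mathbf EF(Z)$.

Means outside the admissible ball contribute at most
$$(3a)^p\,\mathbf E\big[\|\nu\|_2^p;\ \|\nu\|_2>M\big]\le(3a/M)^p\,\mathbf E\|\nu\|_2^{2p}\le C_pF(0)\Big(\frac d{\tau M}\Big)^p\le C_pF(0)\,n^{-p/2}\frac\rho n .$$
We also have $F(0)\le\mathbf EF(Z)$ and $(n/N)^{p/2}\ge1-p\rho/(2n)$. The first claim of Theorem 3.1 follows.

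### 3.2 Part 2: The channel from one record

For each $j$, put
$$m_j=\frac1{N-1}\sum_{l\ne j}y_l,\qquad \zeta_j=\sqrt{\frac{N-1}N}\,(y_j-m_j).$$
Given the other records, $y_j\sim\mathcal N(m_j,\frac N{N-1}I)$. Thus $\zeta_j$ is standard Gaussian and independent of them.

Choose $j$ uniformly at random. Set $\zeta=\zeta_j$, $U=\sqrt N(\tilde\nu-m_j)$ and $h=(N-1)^{-1/2}$. Since $m=m_j+(y_j-m_j)/N$,
$$Z=U-h\zeta .\tag{3}$$
The average $\bar\zeta=\frac1n\sum_j\zeta_j$ equals $\tau\bar y/\sqrt{N(N-1)}$. Each coordinate of $\bar y$ has variance $N/(n\tau)$, so
$$\mathbf E\|\bar\zeta\|_2^2=h^2d\tau/n .\tag{4}$$

Let $P_z$ be the law of $U$ given $\zeta=z$, and let $\bar P$ be the law of $U$. With $j$ and the other records fixed, changing $z$ replaces one record. By joint convexity, any two of the laws $P_z,P_{z'},\bar P$ therefore have $D_\alpha\le\rho\alpha$, in both directions.

Let $Q=\bar P\otimes\mathcal N(0,I)$, and define
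$$f(u,z)=\frac{dP_z}{d\bar P}(u),\qquad f_{\rm odd}(u,z)=\frac{f(u,z)-f(u,-z)}2 .$$
Thus $f$ is the density of $(U,\zeta)$ with respect to $Q$.

**Lemma 3.2.** *We have $\|f^{\pm1}-1\|_{L^4(Q)}\le C\sqrt\rho$ and $\|f_{\rm odd}\|_{L^2(Q)}^2\le\rho/2+C\rho^{3/2}$.*

*Proof.* Let $P,P'$ be any two of the laws above, and let $r=dP/dP'$. The divergence bounds give $\mathbf E_{P'}r^t\le e^{\rho t(t-1)}$ for $t\notin[0,1]$. Taking $t=\pm8/\sqrt\rho$ yields
$$\mathbf E_{P'}\exp(8|\log r|/\sqrt\rho)\le C .$$
Since $|r^{\pm1}-1|\le\sqrt\rho\,\exp(2|\log r|/\sqrt\rho)$, we obtain
$$\|r^{\pm1}-1\|_{L^4(P')}\le C\sqrt\rho .\tag{5}$$
Taking $(P,P')=(P_z,\bar P)$ and integrating over $z$ proves the first claim.

For the second claim, fix $z$ and let $r=dP_{-z}/dP_z$. Then
$$4\int f_{\rm odd}(u,z)^2\,d\bar P(u)=\mathbf E_{P_z}[(r-1)^2f]\le\mathbf E_{P_z}(r-1)^2+\|r-1\|_{L^4(P_z)}^2\|f-1\|_{L^2(P_z)} .$$
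The first term is at most $e^{2\rho}-1$. The second is at most $C\rho^{3/2}$, by (5) for the pairs $(P_{-z},P_z)$ and $(\bar P,P_z)$. ∎

### 3.3 Part 3: Integration by parts

Let $\epsilon=\rho^{1/6}/2$ and $\omega=\epsilon\zeta+\sqrt{1-\epsilon^2}\,g$. By (3),
$$Y:=U-\frac h\epsilon\,\omega=Z-bg,\qquad b=\frac{h\sqrt{1-\epsilon^2}}\epsilon\le\frac{2\rho^{1/3}}{\sqrt B}.$$
The inequality uses $h^2\le2/n=\rho/B$. With respect to $Q$, the pair $(U,\omega)$ has density
$$Tf(u,z)=\mathbf E f\big(u,\epsilon z+\sqrt{1-\epsilon^2}\,g\big).$$

Let $\varphi$ be a smooth, compactly supported vector field. Gaussian integration by parts in $\omega$, with $U$ fixed, gives
$$\mathbf E\langle\varphi(Y),\omega\rangle+\frac h\epsilon\,\mathbf E\operatorname{div}\varphi(Y)=\mathbf E\langle\varphi(Y),\nabla_z\log Tf(U,\omega)\rangle .$$
Integration by parts in $g$, with $Z$ fixed, gives
$$\mathbf E\langle\varphi(Y),\omega\rangle=\epsilon\,\mathbf E\langle\varphi(Y),\zeta\rangle-\frac{h(1-\epsilon^2)}\epsilon\,\mathbf E\operatorname{div}\varphi(Y).$$
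The vector $Y=Z-bg$ does not depend on the random index $j$. We may therefore replace $\zeta$ by $\bar\zeta$ in the last formula. Combining the two identities,
$$h\,\mathbf E\operatorname{div}\varphi(Y)=\mathbf E\big\langle\varphi(Y),\ \epsilon^{-1}\nabla_z\log Tf(U,\omega)-\bar\zeta\big\rangle .$$
Now Cauchy–Schwarz, (A1), (4) and $h^{-2}\le n$ imply
$$\sqrt{J(Y)}\le\frac{\sqrt n}\epsilon\left(\mathbf E_Q\frac{\|\nabla_zTf\|_2^2}{Tf}\right)^{1/2}+\sqrt{d\tau/n}.\tag{6}$$

### 3.4 Part 4: Bounding the Fisher information

Expand $f=1+\sum_{k\ge1}f_k$ by Hermite degree in $z$. The operator $T$ multiplies $f_k$ by $\epsilon^k$, and $f_1$ is an orthogonal component of $f_{\rm odd}$. With norms taken in $L^2(Q)$, Lemma 3.2 gives
$$\mathbf E_Q\|\nabla_zTf\|_2^2=\sum_{k\ge1}k\epsilon^{2k}\|f_k\|^2\le\epsilon^2\|f_{\rm odd}\|^2+2\epsilon^4\|f-1\|^2\le\epsilon^2\,\frac\rho2\,(1+C\rho^{1/3}).$$

It remains to account for the denominator in (6). We have
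$$\nabla_zTf(u,z)=\frac\epsilon{\sqrt{1-\epsilon^2}}\,\mathbf E\Big[g\,\big(f(u,\epsilon z+\sqrt{1-\epsilon^2}\,g)-1\big)\Big].$$
Bessel's inequality then gives $\|\nabla_zTf\|_2^2\le2\epsilon^2\,T[(f-1)^2]$. Jensen's inequality gives $1/Tf-1\le T|1/f-1|$. Since $T$ is a contraction on $L^2(Q)$,
$$\mathbf E_Q\Big[\|\nabla_zTf\|_2^2\Big(\frac1{Tf}-1\Big)\Big]\le2\epsilon^2\,\|f-1\|_{L^4(Q)}^2\,\|1/f-1\|_{L^2(Q)}\le C\epsilon^2\rho^{3/2}.$$

Substitute both estimates into (6), and use $d\tau/n\le\rho B$. This gives $J(Y)\le(1+C\rho^{1/3})B$. Increasing $b$ to $2\rho^{1/3}/\sqrt B$ can only decrease the Fisher information. Theorem 3.1 follows. ∎

## 4 Algorithm

### 4.1 Overview

Like PLAN, our estimator recenters, clips, averages and adds noise. The difficulty is that Fisher information is a second moment of the score, whereas zCDP constrains all Rényi orders. We bridge the gap in two steps. First we flatten the steep parts of the log-density, which barely changes the noise. Then we clip the records in a norm determined by the score.

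Call a differentiable convex function $V$ *$\Lambda$-smooth* if
$$V(z+v)\le V(z)+\langle\nabla V(z),v\rangle+\Lambda\|v\|_2^2/2\quad\text{for all }z,v.$$

**Theorem 4.1.** *For every $\eta\in(0,1/2]$ there is a $K_1$ with the following property. Let $n\ge2$, $M\ge1$, $\beta\in(0,1/2]$ and $\ell=\log(ndM/\beta)$. Let $Y$ have density $e^{-V}$, where $V$ is even, convex and $\Lambda$-smooth. Suppose that*
$$J(Y)\le(1-\eta)B,\qquad \Lambda\le B/(K_1\ell),\qquad n\ge K_1\ell\sqrt{d/\rho}.$$
*Then Algorithm 1 is $\rho$-zCDP. For every admissible $\mu$, its output is within total variation distance $\beta$ of $\bar x+\Sigma^{1/2}Y/\sqrt n$, with $Y$ independent of the data.*

### 4.2 Building blocks

Put $\theta=\eta/10$, $B'=(1-\eta)B$ and $L=(1+\theta)\sqrt{B'}$. The flattened potential is
$$V_L(z)=\min_y\{V(y)+L\|z-y\|_2\}.$$
Let $\hat Y$ have density proportional to $e^{-V_L}$, and let $S=\nabla V_L(\hat Y)$. Lemma 5.1 shows that both are well defined.

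Let $\|v\|_\star$ be the least $s\ge0$ such that
$$\mathbf Ee^{t\langle S,v\rangle}\le e^{s^2t^2/2}\quad\text{for all real }t.$$
This is a seminorm, by Hölder's inequality. Clipping a vector to a given radius means scaling it down to that radius if it is longer.

For recentering we use shrinking balls, as in CoinPress [3]. Let $u=C\sqrt{d\ell}$ with $C$ large, and set
$$t^*=1+\lceil\log_2M\rceil,\qquad u_t=2^{t^*-t+2}u,\qquad s_t=\frac{u_t}n\sqrt{\frac{2t^*}{\theta\rho}} .$$

> **Algorithm 1**
>
> 1. Set $y_j=\Sigma^{-1/2}x^{(j)}$ for all $j$, and set $c_0=0$.
> 2. For $t=1,\dots,t^*$: clip each $y_j-c_{t-1}$ to $\ell_2$ radius $u_t$, and let $v_t$ be the average. Set $c_t=c_{t-1}+v_t+s_tg_t$, with a fresh $g_t\sim\mathcal N(0,I)$.
> 3. Clip each $y_j-c_{t^*}$ to $\|\cdot\|_\star$ radius $(1+\theta)^2L$, and let $v$ be the average.
> 4. Return $\Sigma^{1/2}(c_{t^*}+v+\hat Y/\sqrt n)$.

## 5 Analysis

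We show that flattening barely changes the noise, that $\|\cdot\|_\star$ controls privacy, and that Gaussian records are rarely clipped.

We use the following known bound; see [4]. If $Y$ has density $e^{-V}$ and $V$ is $\Lambda$-smooth, then
$$\mathbf Ee^{\langle\nabla V(Y),v\rangle}\le e^{\Lambda\|v\|_2^2/2}.\tag{7}$$
It follows by applying smoothness inside $\int e^{-V(z-v)}dz=1$.

### 5.1 Part 1: Flattening the potential

**Lemma 5.1.** *The function $V_L$ is even, convex, $L$-Lipschitz and $\Lambda$-smooth. The total variation distance between $Y$ and $\hat Y$ is at most $(3/\theta)\exp(-\theta^2B'/(3\Lambda))$.*

*Proof.* The first three properties follow directly from the definition. If $y$ attains $V_L(z)$, then using $y+v$ as a candidate for $z+v$ gives
$$V_L(z+v)\le V_L(z)+\langle\nabla V(y),v\rangle+\Lambda\|v\|_2^2/2 .$$
Together with convexity, this proves differentiability and smoothness.

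For $t\ge0$, define
$$m_t(z)=\max_{\|y-z\|_2\le t}e^{-V(y)},\qquad H(t)=\int m_t(z)\,dz .$$
The function $m_t(z)$ is jointly log-concave in $(z,t)$. So $\log H$ is concave by (A2), and $H(0)=1$. Smoothness and convexity of $V$ give, respectively, the two inequalities
$$e^{-\Lambda t^2/2}\,\mathbf Ee^{t\|\nabla V(Y)\|_2}\le H(t)\le\mathbf Ee^{t\|\nabla V(Y)\|_2}.$$
These expectations are finite by (7).

By the second inequality, the right derivative of $\log H$ at $0$ is at most $\mathbf E\|\nabla V(Y)\|_2\le\sqrt{B'}$. Concavity now yields
$$H(t)\le e^{t\sqrt{B'}}\quad\text{for all }t\ge0.\tag{8}$$
Let $\delta=L-\sqrt{B'}=\theta\sqrt{B'}$. The first inequality, (8) and a Chernoff bound give
$$\Pr[\|\nabla V(Y)\|_2\ge L]\le e^{-\delta^2/(2\Lambda)}.\tag{9}$$

Fix $z$, let $y$ attain $V_L(z)$, and put $t=\|z-y\|_2$. If $t=0$, then $V_L(z)=V(z)$. If $t>0$, then $\nabla V(y)=L(z-y)/t$. In that case, monotonicity of $\nabla V$ gives $\|\nabla V(z)\|_2\ge L$, and smoothness gives $V(z)\le V_L(z)+\Lambda t^2/2$.

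Set $t_0=\delta/(2\Lambda)$. The cases $t=0$, $0<t\le t_0$ and $t>t_0$ are covered, in order, by the three terms in
$$e^{-V_L(z)}\le e^{-V(z)}+e^{\Lambda t_0^2/2}e^{-V(z)}\mathbf 1\{\|\nabla V(z)\|_2\ge L\}+\int_{t_0}^\infty Le^{-Ls}m_s(z)\,ds .$$
Integrating over $z$ and using (8) and (9),
$$\int e^{-V_L}\le1+e^{-3\delta^2/(8\Lambda)}+\frac L\delta\,e^{-\delta^2/(2\Lambda)} .$$
Since $e^{-V_L}\ge e^{-V}$, the total variation distance is at most the sum of the last two terms. ∎

### 5.2 Part 2: Bounding the privacy loss

The next lemma is a form of the shift Harnack inequality of Wang [5]; see also [4]. We include a proof.

**Lemma 5.2.** *For all $v$ and all $\alpha>1$, we have $D_\alpha(\hat Y+v\,\|\,\hat Y)\le\alpha\|v\|_\star^2/2$.*

*Proof.* Let $s=\|v\|_\star$. Fix a positive integer $m$, and let $Q_k$ be the law of $\hat Y+kv/m$. Convexity gives $V_L(z)-V_L(z-v/m)\le\langle\nabla V_L(z),v/m\rangle$. Hence, for every $t\ge1$,
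$$\|dQ_{k+1}/dQ_k\|_{L^t(Q_k)}\le e^{ts^2/(2m^2)} .$$

Let $\Delta=1/(m(\alpha-1))$. For bounded $\psi\ge0$ and $r\ge1$, Hölder's inequality with $t=(r+\Delta)/\Delta$ yields
$$\|\psi\|_{L^r(Q_{k+1})}\le\exp\Big(\frac{(1+\Delta)s^2}{2m^2\Delta}\Big)\|\psi\|_{L^{r+\Delta}(Q_k)} .$$
Apply this $m$ times, starting from $r=1$, and let $m\to\infty$. We obtain
$$\mathbf E\psi(\hat Y+v)\le e^{(\alpha-1)s^2/2}\,\|\psi\|_{L^{\alpha/(\alpha-1)}(Q_0)} .$$
By duality, the likelihood ratio has $L^\alpha(Q_0)$ norm at most $e^{(\alpha-1)s^2/2}$. This is equivalent to the claim. ∎

### 5.3 Part 3: Bounding the clipping probability

**Lemma 5.3.** $\Pr[\|g\|_\star>(1+\theta)L]\le\theta^{-1}\exp(-c\theta^2L^2/\Lambda)$.

*Proof.* For integers $k\ge1$, define the seminorm
$$N_k(v)=\big(\mathbf E\langle S,v\rangle^{2k}\big)^{1/(2k)}/\gamma_{2k}.$$
Apply (7) to $\hat Y$. The usual subgaussian moment bound, together with $\gamma_{2k}\ge c\sqrt k$, shows that $N_k$ is $C\sqrt\Lambda$-Lipschitz. Averaging over $g$ first gives
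$$\mathbf EN_k(g)^{2k}=\mathbf E\|S\|_2^{2k}\le L^{2k}.$$

We thus have two bounds on $\Pr[N_k(g)>(1+\theta)L]$. Gaussian concentration (A4) gives $\exp(-2c\theta^2L^2/\Lambda)$, and Markov's inequality gives $(1+\theta)^{-2k}$. Take their geometric mean and sum over $k$.

Outside an event of the stated probability, every even moment of $\langle S,g\rangle$ given $g$ is then at most that of $\mathcal N(0,(1+\theta)^2L^2)$. The odd moments vanish because $S$ is symmetric. Summing the exponential series gives $\|g\|_\star\le(1+\theta)L$. ∎

### 5.4 Proof of Theorem 4.1

*Privacy.* Each round of Step 2 is $(\theta\rho/t^*)$-zCDP. Given $c_{t^*}$, the vector $\sqrt n\,v$ has $\|\cdot\|_\star$ sensitivity at most $2(1+\theta)^2L/\sqrt n$. By Lemma 5.2, the last step costs at most
$$2(1+\theta)^4L^2/n=(1+\theta)^6(1-\eta)\rho\le(1-\theta)\rho .$$
The total is at most $\rho$.

*Utility.* With probability at least $1-\beta/3$, all vectors $y_j-\Sigma^{-1/2}\mu$ and $g_t$ have $\ell_2$ norm at most $u$. For large $K_1$ we also have $s_{t^*}\le\theta$.

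On this event, round 1 clips nothing, because $u_1\ge M+u$. If round $t<t^*$ clips nothing, then $c_t=\bar y+s_tg_t$, and
$$\|y_j-c_t\|_2\le2u+s_tu=2u+s_{t^*}u_t/4\le u_{t+1}.$$
By induction, $c_{t^*}=\bar y+s_{t^*}g_{t^*}$.

Unconditionally, $y_j-\bar y-s_{t^*}g_{t^*}$ has law $\mathcal N(0,(1-1/n+s_{t^*}^2)I)$. By Lemma 5.3 and a union bound, all these vectors have $\|\cdot\|_\star$ norm at most $(1+\theta)^2L$, except with probability $\beta/3$.

When nothing is clipped, the output is $\bar x+\Sigma^{1/2}\hat Y/\sqrt n$. By Lemma 5.1, replacing $\hat Y$ by $Y$ costs at most $\beta/3$ in total variation. ∎

### 5.5 Proof of Theorem 1.1

*Lower bound.* Take $Z$ from Theorem 3.1 and let $b=2\rho^{1/3}/\sqrt B$. By (2),
$$\Phi(B)\le(1+C\rho^{1/3})^{p/2}\,\mathbf EF(Z+bg)\le(1+C\rho^{1/3})^{p/2}(1+b^2)^{p/2}\,\mathbf EF(Z).$$
Under (1) we have $B\ge1$. Hence $R^*\ge(1-C_p\rho^{1/3})R_J$.

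*Upper bound.* Fix a small $\theta>0$. We apply Theorem 4.1 with $\theta$ in place of $\eta$ and with $\beta=\theta n^{-1}(6\sqrt nM)^{-p}$. Under (1), $\ell=O_{p,\theta}(\log M)$.

Let $Y_0$ have an even log-concave density with $J(Y_0)\le(1-\theta)B$. Put $b^2=K_1\ell/B$. By (A1) and (A2), the vector $Y=Y_0+bg$ satisfies the hypotheses of Theorem 4.1 with $\Lambda=b^{-2}$.

Run Algorithm 1 and reset its output, so that the loss is at most $(3aM)^p$. Using $a^p\le2^pF(0)$, we obtain
$$n^{p/2}R^*\le\mathbf EF(Y_0+bg)+\theta F(0)/n .\tag{10}$$
For large $K$ we have $b^2\le\theta$. Take the infimum over $Y_0$ by Lemma 2.1, and apply (2). This gives $R^*\le(1+C_p\theta)R_J$. ∎

## 6 Consequences for $\ell_p$ error

In this section the norm is $\ell_p$ and $\Sigma=\operatorname{diag}(\sigma^2)$. Define
$$w(z)=\mathbf E|z+G_1|^p-\gamma_p^p,\qquad W(y)=F(y)-F(0)=\sum_i\sigma_i^p\,w(y_i).$$
Write $\mathcal E=\Phi-F(0)$, so that $R_J-R_0=n^{-p/2}\mathcal E(B)$. Let $r=\max(p,2)$ and $k=\|\sigma\|_p^p/\|\sigma\|_\infty^p\ge1$.

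### 6.1 Proof of Theorem 1.2

**Lemma 6.1.** *We have $w''(0)=p\gamma_p^p$, and $w(tz)\le t^rw(z)$ for $t\ge1$. Consequently $\mathcal E(B'/t)\le t^{r/2}\mathcal E(B')$ for all $B'>0$.*

*Proof.* The heat equation and homogeneity give $w''+zw'=p(w+\gamma_p^p)$. This identifies $w''(0)$, and shows that
$$zw'(z)-pw(z)=w''(0)-w''(z).$$
The function $w''$ is the Gaussian smoothing of the distributional second derivative of $|z|^p$. On $[0,\infty)$, it is nondecreasing if $p\ge2$ and nonincreasing if $p\le2$.

In the first case $zw'\le pw$. In the second case $w'$ is concave with $w'(0)=0$, so $zw'\le2w$. Integrating $zw'\le rw$ gives the growth bound. Rescaling $Y$ gives the last claim. ∎

**Lemma 6.2.** *Let $\rho\le1$. Then $\mathcal E(B)\ge c_pF(0)/n$. Moreover, if $0<\theta\le1/2$ and $0\le b\le4\theta\sqrt{k/B}$, then every random vector $Z$ satisfies*
$$\mathbf EW(Z+bg)\le(1+C_p\theta)\,\mathbf EW(Z)+C_p\theta\,\mathcal E(B).$$

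*Proof.* A density $f$ on the line with Fisher information $J$ is bounded by $\frac12\int|f'|\le\sqrt J/2$. Its first absolute moment is therefore at least $1/(2\sqrt J)$.

Suppose $J(Y)\le B$. By (A1), fewer than $k/2$ coordinates have $J(Y_i)>2B/k$. These coordinates carry at most half of $\|\sigma\|_p^p$. Jensen's inequality on the remaining coordinates gives
$$\mathcal E(B)\ge\tfrac12\|\sigma\|_p^p\;w\big(\sqrt{k/(8B)}\big).\tag{11}$$
The first claim follows, because $k/(8B)\ge1/(4n)$ and $w(z)\ge c_pz^2$ on $[0,1]$.

For the second claim, convexity and Lemma 6.1 give
$$W(Z+bg)\le(1-\theta)^{1-r}W(Z)+\theta\,W(bg/\theta).$$
Since $b/\theta\le4\sqrt{k/B}$, Lemma 6.1 and (11) give $\mathbf EW(bg/\theta)\le C_p\mathcal E(B)$. ∎

*Proof of Theorem 1.2.* For the lower bound, take $Z$ from Theorem 3.1. Apply Lemma 6.2 with $\theta=\rho^{1/3}/2$ and $b=2\rho^{1/3}/\sqrt B$. Together with Lemma 6.1, it gives
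$$\mathbf EW(Z)\ge(1-C_p\rho^{1/3})\,\mathcal E(B).$$
Subtracting $F(0)$ in Theorem 3.1 gives
$$n^{p/2}(R-R_0)\ge(1-C_p\rho/n)\,\mathbf EW(Z)-C_p\rho F(0)/n .$$
By Lemma 6.2, the subtracted term is at most $C_p\rho\,\mathcal E(B)$. This proves the lower bound.

For the upper bound, use (10), where $b^2=K_1\ell/B$. If $k\ge K\log M$ and $K$ is large, then $b\le4\theta\sqrt{k/B}$. Lemmas 2.1, 6.1 and 6.2 now give
$$n^{p/2}(R^*-R_0)\le(1+C_p\theta)\,\mathcal E((1-\theta)B)+C_p\theta\,\mathcal E(B)\le(1+C_p\theta)\,\mathcal E(B).\qquad∎$$

### 6.2 Proof of Corollary 1.3

By (A1), the infimum defining $\Phi(B)$ may be taken over independent coordinates, with budgets $J_i=J(Y_i)$ summing to at most $B$. The idealized PLAN corresponds to Gaussian coordinates with $J_i=B\sigma_i^q/\|\sigma\|_q^q$. By Hölder's inequality, this allocation attains
$$\min\Big\{\sum_i\sigma_i^pJ_i^{-p/2}:\ \sum_iJ_i\le B\Big\}=\|\sigma\|_q^p\,B^{-p/2}.\tag{12}$$

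**Part (a).** Here $w(z)=z^2$. The Cramér–Rao inequality gives $\mathbf EY_i^2\ge1/J_i$, with equality for centered Gaussians. So (12) gives $R_J=R_{\rm plan}$, with the stated value. Apply Theorem 1.1.

**Part (b).** Let $A=\|\sigma\|_q/\sqrt{nB}$. By scaling, the least $L^p$ norm at budget $J_i$ is $\kappa_pJ_i^{-1/2}$. Jensen's inequality, Minkowski's inequality and (12) give
$$\max\{R_0^{1/p},\kappa_pA\}\le R_J^{1/p}\le R_0^{1/p}+\kappa_pA .$$
The same bounds hold for $R_{\rm plan}$ with $\gamma_p$ in place of $\kappa_p$. With Theorem 1.1, this proves the claims about risk.

To evaluate $\kappa_p$, let $E_p$ be the lowest eigenvalue of $-d^2/dz^2+|z|^p$. By (A3),
$$E_p=\min_{J>0}\big(J/4+\kappa_p^pJ^{-p/2}\big),\qquad\text{so}\qquad\kappa_p=\Big(\frac{2E_p}{p+2}\Big)^{1/p}\Big(\frac{4pE_p}{p+2}\Big)^{1/2}.$$
The ground state is Gaussian only for $p=2$, so $\kappa_p<\gamma_p$ for all other $p$.

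For $p=1$, the value $-E_1=-1.01879\ldots$ is the first zero of the derivative of the Airy function. This gives $\kappa_1\approx0.79160$, while $\gamma_1\approx0.79788$.

Finally, the density $\cos^2(\pi z/2)$ on $[-1,1]$ has Fisher information $\pi^2$. Hence $\kappa_1\le\kappa_p\le\pi$, whereas $\gamma_p=\Theta(\sqrt p)$.

**Part (c).** Let $e(J)=\inf\{\mathbf Ew(X):J(X)\le J\}$ and $w_2=w''(0)/2=p\gamma_p^p/2$. For a centered Gaussian $X$ of variance $1/J$,
$$\mathbf Ew(X)=\gamma_p^p\big((1+1/J)^{p/2}-1\big)\sim w_2/J\qquad(J\to\infty).\tag{13}$$

We claim that also $e(J)\sim w_2/J$. Given $\theta>0$, choose $t>0$ such that $w(z)\ge(1-\theta)w_2\min(z^2,t^2)$ for all $z$. Test (A1) with the function that clips to $[-t,t]$. This gives
$$\Pr[|X|\le t]^2\le J\cdot\mathbf E\min(X^2,t^2).$$
For nearly optimal $X$, the left side tends to $1$, because $e(J)\to0$ by (13). The claim follows.

Since $e$ is nonincreasing, for each $\theta$ there is a $J_0$ with $e(J)\ge(1-\theta)w_2/(J+J_0)$ for all $J>0$. Cauchy–Schwarz then yields
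$$\mathcal E(B)\ge(1-\theta)\,w_2\,\frac{(\sum_i\sigma_i^{p/2})^2}{B+dJ_0}.$$
Our assumptions give $B/d\to\infty$. They also give $\min_iJ_i\to\infty$, both for PLAN's allocation and for $J_i\propto\sigma_i^{p/2}$. By (13), Gaussian noise with the latter allocation matches the lower bound. In the original coordinates, its scales are $\sigma_i/\sqrt{nJ_i}\propto\sigma_i^{1-p/4}$. Theorem 1.2 now gives the formula for $R^*-R_0$.

Write $t_i=\sigma_i^{p/2}$ and $\Delta=|p-2|/(p+2)$. Applying (13) to PLAN's allocation gives
$$\frac{R_{\rm plan}-R_0}{R^*-R_0}\sim\frac{\sum_i\sigma_i^{q}\,\sum_i\sigma_i^{p-q}}{(\sum_i\sigma_i^{p/2})^2}=\frac{\sum_it_i^{1-\Delta}\,\sum_it_i^{1+\Delta}}{(\sum_it_i)^2}\le d^\Delta .$$

For the matching example, let $m=\lceil\log^2d\rceil$. Take $t_i=d/m$ on $m$ coordinates and $t_i=1$ on the rest. The last ratio is then at least $(d/m)^\Delta/4$. All hypotheses hold as $d\to\infty$ with $\rho=d^{-1/2}$, $n=d^4$ and $M=(nd/\rho)^3$. ∎

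## 7 Related work

*Variance-aware estimation.* The closest lower bound is that of Dagan, Jordan, Yang, Zakynthinou and Zhivotovskiy [6]. For $\ell_2$ error under approximate privacy, they show that the dependence on $\operatorname{tr}\Sigma^{1/2}$ is optimal up to a factor $\log^2d$. They also raise the question of other $\ell_p$ norms. Nikolov and Tang [7] prove near-optimality of Gaussian noise among unbiased mechanisms on bounded domains. Our bounds allow bias, include the sampling error, and identify the leading constant. Gaucher et al. [8] show that an unknown covariance can force an additional dependence on the dimension. We do not treat that setting.

*Lower bound techniques.* Correlating the output with one record is the idea behind fingerprinting and tracing arguments [9, 10, 11]. Section 3 belongs to this tradition. It combines that idea with reflection and Ornstein–Uhlenbeck smoothing to obtain a sharp constraint on the distribution of the error.

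*Choosing the noise.* Alghamdi et al. [12] connect optimal scalar additive noise at small sensitivity to Fisher information and Schrödinger ground states. In particular, they obtain the Airy distribution for absolute error. The one-dimensional optimization in Corollary 1.3(b) is therefore not new.

Dong, Su and Zhang [13] use Sudakov's theorem on typical projections to show that Fisher information governs the limiting privacy of certain high-dimensional log-concave noises in most directions. Lemma 5.3 is in the same spirit. Together with Lemmas 5.1 and 5.2, it controls every Rényi order in finite dimension.

Wei, Bienstock and Polychroniadou [14] prove asymptotic optimality of the Gaussian mechanism for squared error. The works [12, 13, 14] study additive noise for queries. Theorem 3.1 covers all private estimators and assumes accuracy only on Gaussian data.

## 8 Conclusion and future work

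For Gaussian data with known covariance in regime (1), privacy acts as a Fisher information budget of $n\rho/2$. For independent coordinates, PLAN's noise spends this budget optimally for $\ell_2$ error. It is within one percent of optimal for $\ell_1$ error when the noise dominates. For $p\ne2$ and large samples, its allocation can be polynomially suboptimal in excess risk.

*Future work.*

- Our lower bound loses a factor $1-O_p(\rho^{1/3})$. The exact constant at fixed $\rho$ remains open.
- It would be useful to replace $\|\cdot\|_\star$ by an efficiently computable clipping rule with the same constant.
- The upper bound in Theorem 1.2 needs effective dimension at least of order $\log M$. We have not determined the excess risk below that threshold, where clipping may contribute.

## References

1. M. Aumüller, C. J. Lebeda, B. Nelson, R. Pagh. PLAN: Variance-aware private mean estimation. arXiv:2306.08745.
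2. M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC 2016.
3. S. Biswas, Y. Dong, G. Kamath, J. Ullman. CoinPress: Practical private mean and covariance estimation. NeurIPS 2020.
4. J. Altschuler, S. Chewi. Shifted composition II: Shift Harnack inequalities and curvature upper bounds. arXiv preprint, 2024.
5. F.-Y. Wang. Integration by parts formula and shift Harnack inequality for stochastic equations. Annals of Probability, 2014.
6. Y. Dagan, M. I. Jordan, X. Yang, L. Zakynthinou, N. Zhivotovskiy. Dimension-free private mean estimation for anisotropic distributions. NeurIPS 2024; arXiv:2411.00775.
7. A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. ITCS 2024.
8. R. Gaucher, E. Linder, A. Smith, J. Ullman, L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615.
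9. M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
10. G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. COLT 2019.
11. T. T. Cai, Y. Wang, L. Zhang. The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy. Annals of Statistics, 2021.
12. W. Alghamdi, S. Asoodeh, F. Calmon, J. F. Gomez, O. Kosut, L. Sankar. Schrödinger mechanisms: Optimal differential privacy mechanisms for small sensitivity. ISIT 2023.
13. J. Dong, W. Su, L. Zhang. A central limit theorem for differentially private query answering. NeurIPS 2021.
14. Y. Wei, A. Bienstock, A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681.
15. H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. Journal of Functional Analysis, 1976.
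16. M. Reed, B. Simon. *Methods of Modern Mathematical Physics IV: Analysis of Operators.* Academic Press, 1978.

## A Standard facts from probability and analysis

**(A1) Fisher information.** If $Y$ has density $\psi^2$ with $0\le\psi\in H^1(\mathbf R^d)$, then $J(Y)=4\int\|\nabla\psi\|_2^2$. Otherwise $J(Y)=\infty$. Equivalently, $J(Y)$ is the least $J$ such that
$$(\mathbf E\operatorname{div}\varphi(Y))^2\le J\cdot\mathbf E\|\varphi(Y)\|_2^2$$
for all smooth, compactly supported vector fields $\varphi$. When $J(Y)$ is finite, the inequality extends to bounded Lipschitz fields. Adding an independent vector does not increase $J$. Also $\sum_iJ(Y_i)\le J(Y)$, with equality for independent coordinates.

**(A2) Log-concavity.** Marginals of log-concave functions are log-concave (Prékopa's theorem; see [15]). In particular, if $Y_0$ is log-concave, then $Y_0+bg$ has density $e^{-V}$ with $V$ convex. This $V$ is $b^{-2}$-smooth, because
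$$\nabla^2V(z)=b^{-2}I-b^{-4}\operatorname{Cov}(Y_0\mid Y_0+bg=z).$$

**(A3) Ground states.** Let $F:\mathbf R^d\to[0,\infty)$ be convex and even, with $F(y)\to\infty$ as $\|y\|_2\to\infty$. For $\lambda>0$, the operator $-4\lambda\sum_i\partial_i^2+F$ has discrete spectrum and a simple lowest eigenvalue. That eigenvalue equals $\min_Y\{\lambda J(Y)+\mathbf EF(Y)\}$. The unique minimizing density is the square of the positive normalized eigenfunction. This eigenfunction depends continuously on $\lambda$ in $H^1$ [16, Chapters XII–XIII]. It is even by uniqueness, and log-concave by [15, Section 6].

**(A4) Gaussian concentration.** If $\phi:\mathbf R^d\to\mathbf R$ is $s$-Lipschitz, then $\Pr[\phi(g)>\mathbf E\phi(g)+t]\le e^{-t^2/(2s^2)}$ for all $t\ge0$.
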